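\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\HH{\mathcal{H}}
\def\T{\mathrm{T}}
\def\Proj{\mathrm{P}}

\begin{document}

\title{Second-Order Stationarity of an Accelerated Manifold Proximal Gradient Method without Second-Order Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse principal component analysis with orthogonal loadings leads to minimizing the sum of a smooth function and a nonsmooth convex function over a compact manifold. Huang and Wei proved that the safeguarded iterates of their accelerated manifold proximal gradient method (AManPG) accumulate only at stationary points. These may be saddle points. We add one randomized step to the safeguard and prove, under the same assumptions on the problem, that almost surely every accumulation point is second-order stationary: the generalized Hessian of the Moreau envelope contains a positive semidefinite matrix there. The guarantee is quantitative. A point with first-order residual $\epsilon$ that satisfies the curvature condition up to $\delta$ within radius $r$ is found after $\tilde O(\epsilon^{-2}+r^{-2}\delta^{-6})$ proximal subproblems. Apart from the constants already present in the first-order theory, this bound depends on the dimension only through logarithms. No continuity of Hessians, active manifold, strict complementarity, transversality or Kurdyka--\L ojasiewicz property is required.
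\end{abstract}

\section{Introduction}\label{sec:int}

Principal component analysis (PCA) summarizes a data matrix $A\in\R^{m\times n}$ by $p$ orthonormal loading vectors. These are usually dense and hence hard to interpret. The penalized ScoTLASS model \cite{JTU} for sparse PCA gives up some variance in exchange for sparsity:
\begin{equation}\label{eq:spca}
\min_{X\in\R^{n\times p}}\ -\|AX\|_{\mathrm F}^2+\lambda\|X\|_1\quad\text{subject to}\quad X^TX=I_p.
\end{equation}
It belongs to the class of problems
\begin{equation}\label{eq:prob}
\min\ F(x)=f(x)+g(x)\quad\text{subject to}\quad x\in\M,
\end{equation}
where $\M$ is a compact submanifold of $\R^d$, $f$ has a Lipschitz gradient and $g$ is convex. In \eqref{eq:spca}, $d=np$.

Chen et al.\ \cite{CMSZ} introduced the manifold proximal gradient method (ManPG) for \eqref{eq:prob} and showed that it reaches a first-order residual $\epsilon$ in $O(\epsilon^{-2})$ iterations. Huang and Wei \cite{HW} combined it with FISTA momentum, a weighted subproblem and a restarting safeguard. Their main result \cite[Theorem~3.1]{HW} is that every accumulation point of the safeguarded iterates of this method, AManPG, is stationary.

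Later work has strengthened the mode of convergence and reduced the cost of an iteration. Convergence of the whole sequence under the Kurdyka--\L ojasiewicz property is proved for related methods in \cite{HW2,HLQP}. Cui et al.\ \cite{CHGG} and Si et al.\ \cite{SDH} obtain $O(\epsilon^{-2})$ bounds without retractions and without inner loops, respectively. The points produced are still only first-order stationary. Newton-type methods \cite{SAHJV,CH} converge superlinearly, but their local theory assumes second-order regularity at the limit. Chen and Huang \cite{CH} also show that one standard hypothesis, transversality of the sparsity pattern to the Stiefel manifold, can fail when $p>1$.

Since \eqref{eq:prob} is nonconvex, one would like to exclude saddle points. For smooth functions with a Lipschitz Hessian, perturbed gradient methods find a point with gradient at most $\epsilon$ and Hessian at least $-\delta I$ in $\tilde O(\epsilon^{-2}+\delta^{-4})$ steps, both in Euclidean space \cite{JGNKJ} and on manifolds \cite{CB,SFF}. Here and below $\tilde O$ hides powers of logarithms, including $\log d$. For nonsmooth weakly convex functions, Davis and Drusvyatskiy \cite{DD} show that proximal methods avoid strict saddles lying on an active manifold. The work closest to ours is that of Davis, D\'iaz and Drusvyatskiy \cite{DDD}. They carry the smooth complexity bound over to the Moreau envelope, assuming that the envelope has a Lipschitz Hessian near its almost critical points. Nothing in \eqref{eq:prob} guarantees this; for \eqref{eq:spca} the Hessian of the envelope can jump where the support changes. Without such an assumption one can smooth over a ball of radius $r$, but the smoothed Hessian has a Lipschitz constant of order $\sqrt d/r$. The bounds known to us in that generality, such as those of Guan and So \cite{GS}, are accordingly polynomial in $d$.

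\emph{Our contributions are as follows.} We add to the safeguard of AManPG a curvature search built from the same proximal subproblems, and we make no assumption on the problem beyond those of \cite{HW}. Theorem~\ref{th:acc} upgrades the conclusion of \cite[Theorem~3.1]{HW} from first-order to second-order stationarity. It also bounds, for all tolerances at once, the expected number of iterates that violate them. Theorem~\ref{th:comp} gives the complexity
\begin{equation}\label{eq:headline}
\tilde O\big(\epsilon^{-2}+\omega^4r^{-2}\delta^{-6}\big),
\end{equation}
where $\omega\ge\delta$ bounds the oscillation of the Hessian of the envelope on balls of radius $r$. A constant $\omega$ is always admissible. Thus, for fixed $\delta$ and $r$ proportional to $\epsilon$, the second-order guarantee has the cost $\tilde O(\epsilon^{-2})$ of the first-order one. If the Hessian happens to be Lipschitz, \eqref{eq:headline} becomes $\tilde O(\epsilon^{-2}+\delta^{-4})$, as in \cite{DDD}. To our knowledge, a second-order bound with logarithmic dependence on $d$ and no continuity of the Hessian is new even for unconstrained functions with a Lipschitz gradient. This dependence is the main point, since blind random sampling also leaves a saddle eventually, but may need time exponential in $d$.

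Several ingredients are borrowed. The passage to the Moreau envelope follows \cite{DDD}. Our approximate optimality condition is a second-order analogue of Goldstein's \cite{Gol}, whose first-order complexity was bounded in \cite{ZLJSJ} and linked to online learning in \cite{CMO}. The search uses matrix multiplicative weights \cite{AK} in Schatten-norm form \cite{KST}, with an optimistic hint \cite{RS}. It multiplies by Hessians through gradient differences, as in \cite{AZL}, and Schatten norms were used to control random products in \cite{HNTW}. What we add is the use of the weight matrix as the covariance of the perturbation, together with a multiscale rule for choosing where the next Hessian is sampled. This rule tolerates sampling errors that do not shrink polynomially with $d$ (Lemma~\ref{le:multi}).

Section~\ref{sec:pre} fixes notation and defines second-order stationarity. Section~\ref{sec:alg} contains the algorithm and its analysis. Section~\ref{sec:spca} interprets the optimality condition, in particular for sparse PCA, and Section~\ref{sec:con} lists open questions.

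\section{Preliminaries on the Manifold and the Moreau Envelope}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm on $\R^d$ and for the spectral norm of $d\times d$ matrices. The Schatten $k$-norm is $\|\cdot\|_{(k)}$, and $\langle S,H\rangle=\tr(SH)$ for symmetric matrices. The tangent space at $x\in\M$ is $\T_x\M$, with orthogonal projector $\Proj_x$, and $R$ is a smooth retraction defined on the whole tangent bundle.

\begin{assumption}\label{as:1}
$\M\subset\R^d$ is a compact smooth embedded submanifold, $f:\R^d\to\R$ has an $L$-Lipschitz gradient, and $g:\R^d\to\R$ is convex.
\end{assumption}

By compactness there is $G>0$ that bounds $\nabla f$ and all subgradients of $g$ within distance $1$ of $\M$. There is also $K\ge1$ such that
\begin{equation}\label{eq:K}
\|(I-\Proj_x)(x'-x)\|\le K\|x'-x\|^2,\qquad \|R_x(\eta)-x-\eta\|\le K\|\eta\|^2
\end{equation}
for $x,x'\in\M$ and $\eta\in\T_x\M$. On the Stiefel manifold with the polar retraction, $K=1$ works. The quantities $L,G,K$ also enter the first-order bound of \cite{CMSZ}. We set
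\[
\ell=1000(L+2KG),\qquad r_0=\frac1{1000K},\qquad U=\{y:\operatorname{dist}(y,\M)<r_0\}.
\]

A point $z\in\M$ is \emph{stationary} if $0\in\Proj_z(\nabla f(z)+\partial g(z))$. Given $\mu>0$ and a symmetric positive definite weight $W_x$ on $\T_x\M$, the proximal subproblem at $x$ is
\begin{equation}\label{eq:sub}
\eta_x=\argmin_{\eta\in\T_x\M}\ \langle\nabla f(x),\eta\rangle+\frac1{2\mu}\langle\eta,W_x\eta\rangle+g(x+\eta).
\end{equation}
We measure work by the number of such subproblems. Curvature is measured through the Moreau envelope and the proximal mapping
\[
\varphi(y)=\min_{x\in\M}\Big\{F(x)+\frac\ell2\|x-y\|^2\Big\},\qquad
\Pi(y)=\argmin_{x\in\M}\Big\{F(x)+\frac\ell2\|x-y\|^2\Big\}.
\]
Note that $F(\Pi(y))\le\varphi(y)$, and that $\varphi\le F$ on $\M$. The following facts are of a standard kind and are proved in Appendix~\ref{app}.

\begin{lemma}\label{le:env}
On $U$ the mapping $\Pi$ is single-valued and $2$-Lipschitz, and $\nabla\varphi(y)=\ell(y-\Pi(y))$. Wherever $\nabla\varphi$ is differentiable, hence almost everywhere in $U$, we have $\|\nabla^2\varphi(y)\|\le\ell$. If $z$ is stationary, then $\Pi(z)=z$.
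\end{lemma}

For $z\in\M$ and $0<r\le r_0$ let
\[
\HH_r(z)=\overline{\operatorname{conv}}\,\{\nabla^2\varphi(y):\|y-z\|<r,\ \nabla\varphi\text{ is differentiable at }y\}.
\]
These sets are compact and nested, and have diameter at most $2\ell$ in the spectral norm. Their intersection over $r$ is the generalized Hessian $\partial^2\varphi(z)$ of \cite{HSN}.

\begin{definition}\label{def}
A point $z\in\M$ is \emph{second-order stationary} if it is stationary and $\partial^2\varphi(z)$ contains a positive semidefinite matrix. It is \emph{$(\epsilon,r,\delta)$-stationary} if $\|\eta_z\|\le\mu\epsilon$ and
\begin{equation}\label{eq:curv}
H\succeq-\delta I\quad\text{for some }H\in\HH_r(z).
\end{equation}
\end{definition}

Section~\ref{sec:spca} shows that local minimizers are second-order stationary, and that strict saddles on an active manifold are not.

\section{Extending the Safeguard to Second Order}\label{sec:alg}

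Algorithm~\ref{alg:main} is AManPG with one additional line, Step~\ref{st:new}. Our $z_i$ is the point called $\tilde z_i$ in \cite{HW}. The theorems below specify when the search is called and with which parameters. If an inverse retraction fails to exist, we take $y_{k+1}=x_{k+1}$.

\begin{algorithm}[ht]
\caption{AManPG with a second-order safeguard}\label{alg:main}
\begin{algorithmic}[1]
\Require $x_0\in\M$; $\mu,\sigma>0$; $\nu\in(0,1)$; a positive integer $N$.
\State $y_0=z_0=x_0$, $t_0=1$.
\For{$k=0,1,\dots$}
\If{$k=iN$ for an integer $i$}
\State Find the largest $\alpha\in\{1,\nu,\nu^2,\dots\}$ with $F(R_{z_i}(\alpha\eta_{z_i}))\le F(z_i)-\sigma\alpha\|\eta_{z_i}\|^2$.\label{st:ls}
\State $\hat z=R_{z_i}(\alpha\eta_{z_i})$.
\State If scheduled, run Algorithm~\ref{alg:search} at $z_i$ to get $z'$, and set $\hat z=z'$ if $F(z')<F(\hat z)$.\label{st:new}
\State If $F(\hat z)<F(x_k)$, set $x_k=y_k=\hat z$ and $t_k=1$.
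\State $z_{i+1}=x_k$.
\EndIf
\State $x_{k+1}=R_{y_k}(\eta_{y_k})$, \ $t_{k+1}=\frac12\big(1+\sqrt{1+4t_k^2}\big)$, \ $y_{k+1}=R_{x_{k+1}}\big(\frac{1-t_k}{t_{k+1}}R_{x_{k+1}}^{-1}(x_k)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The search at a point $z\in\M$ has parameters $r\in(0,r_0]$, $\delta\in(0,\ell]$, $\omega\in[\delta,2\ell]$ and an integer
\begin{equation}\label{eq:b}
b\ge C_0\ln\frac{2d\,\ell\,r_0}{\delta\,r},
\end{equation}
where $C_0$ is a sufficiently large absolute constant. From them we form
\begin{equation}\label{eq:par}
\rho=\frac\omega\delta,\quad T=\lceil b^5\rho^2\rceil,\quad q=\Big\lceil\frac{b^4\rho^2\ell}{\delta}\Big\rceil,\quad \tau=\frac b{q\delta},\quad h=e^{-4b}r,\quad \theta=\frac{\delta r^2}{400b^2}.
\end{equation}
Let $Q$ be the cube of side $e^{-b}r$ centered at the origin. The letter $C$ denotes absolute constants that do not depend on $C_0$. By \eqref{eq:b}, each of the finitely many polynomials in $b,d,\rho,\ell/\delta,r_0/r$ that occur below is at most $e^{b/10}$ once $C_0$ is large enough. We use this without further comment.

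\subsection{Computing the envelope}

Let $\|y-z\|<r_0$. Starting from $x^0=z$, put $x^{j+1}=R_{x^j}(\eta^j)$, where
\begin{equation}\label{eq:inner}
\eta^j=\argmin_{\eta\in\T_{x^j}\M}\ \langle\nabla f(x^j)+\ell(x^j-y),\eta\rangle+\frac\ell2\|\eta\|^2+g(x^j+\eta).
\end{equation}
This is an unweighted subproblem of the form \eqref{eq:sub} with a shifted gradient. The next lemma is also proved in Appendix~\ref{app}.

\begin{lemma}\label{le:inner}
$\|x^j-\Pi(y)\|\le5r_02^{-j}$ for all $j$.
\end{lemma}

We write $\tilde\Pi(y)=x^{10b}\in\M$ and $\tilde\nabla(y)=\ell(y-\tilde\Pi(y))$. Then
\begin{equation}\label{eq:acc}
\|\tilde\Pi(y)-\Pi(y)\|\le e^{-6b}r,\qquad\|\tilde\nabla(y)-\nabla\varphi(y)\|\le\ell e^{-6b}r.
\end{equation}

\subsection{Outline of the curvature search}

When the Hessian is discontinuous, a direction of negative curvature at one point may be useless a short distance away. The search therefore collects centers $a_0,a_1,\dots$ near $z$ and works with the average of the Hessians around them. Algorithm~\ref{alg:sample} applies a power iteration for this average to a Gaussian vector. Its output is nearly Gaussian and favors the directions of lowest average curvature. Algorithm~\ref{alg:search} tries one such vector as a step and uses several others to place the next center. If the trial steps do not tend to decrease $\varphi$, then the Hessian at the new center is nearly nonnegative on average along the favored directions. If this persists for $T$ rounds, the collected Hessians yield a matrix as in \eqref{eq:curv}. No Hessian is ever formed.

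\begin{algorithm}[ht]
\caption{Sampling a direction in round $t$}\label{alg:sample}
\begin{algorithmic}[1]
\State Draw $u_0\sim\mathcal N(0,I_d)$.
\For{$j=0,\dots,q-1$}
\State Draw $i\in\{0,\dots,t-1\}$ and $o\in Q$ uniformly, and set $y=a_i+o$.
\State $u_{j+1}=u_j-\dfrac{\tau t}{T}\cdot\dfrac{\|u_j\|}{h}\Big[\tilde\nabla\Big(y+h\dfrac{u_j}{\|u_j\|}\Big)-\tilde\nabla(y)\Big]$ \quad($u_{j+1}=0$ if $u_j=0$).\label{st:fd}
\EndFor
\State \Return $u_q$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Curvature search at $z$}\label{alg:search}
\begin{algorithmic}[1]
\State $a_0=z$.
\For{$t=1,\dots,T$}
\State Let $M_t$ be the median of the norms of $2b+1$ independent outputs of Algorithm~\ref{alg:sample}.
\State Draw $6b+1$ further outputs and multiply each by $r/(bM_t)$ (by $0$ if $M_t=0$).
\State Project them onto the ball $\{\|w\|\le r/12\}$ to obtain $w_0,\dots,w_{6b}$.
\State Evaluate $F$ at the trial points $\tilde\Pi(z+w_0)$ and $\tilde\Pi(z-w_0)$.
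\State Draw fair bits $\varsigma_1,\dots,\varsigma_{6b}\in\{0,1\}$ and set $a_t=z+\sum_{j=1}^{6b}\varsigma_j2^{-j/2}w_j$.\label{st:center}
\EndFor
\State \Return the trial point $z'$ with the least value of $F$.
\end{algorithmic}
\end{algorithm}

All random draws are independent. The centers lie within $r/4$ of $z$, and all arguments of $\tilde\Pi$ lie within $r/2$ of $z$. One search solves at most
\begin{equation}\label{eq:cost}
CTqb^2\le Cb^{11}\ell\,\omega^4\delta^{-5}
\end{equation}
subproblems.

\subsection{Convergence analysis}

Besides Assumption~\ref{as:1}, we use the following condition on the parameters. Its first part is the assumption on the weights made in \cite{HW}. Its second part makes the line search terminate.

\begin{assumption}\label{as:2}
The eigenvalues of all $W_{z_i}$ lie in an interval $[\kappa,\tilde\kappa]\subset(0,\infty)$, and $\sigma<\kappa/\mu$.
\end{assumption}

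The first lemma is the descent estimate of \cite{CMSZ,HW} with an explicit constant; see Appendix~\ref{app}.

\begin{lemma}\label{le:descent}
Let $\beta=\sigma\min\{1,\nu(\kappa/\mu-\sigma)/\ell\}$. Then $F(z_{i+1})\le F(z_i)-\beta\|\eta_{z_i}\|^2$. If the search is called at $z_i$, then also $F(z_{i+1})\le F(z')$.
\end{lemma}

From here through Proposition~\ref{pr:search} we study one search at a fixed $z$. We write $\HH=\HH_r(z)$ and assume $\operatorname{diam}\HH\le\omega$. The analysis uses a globally defined and slightly smoothed copy of $\varphi$.

\begin{lemma}\label{le:psi}
There is $\psi\in C^2(\R^d)$ with $\|\nabla^2\psi\|\le C\ell$ whose Hessian is Lipschitz with constant $C\ell\sqrt d\,e^b/r$, and such that for $\|y-z\|\le r/4$ and $o$ uniform in $Q$,
\[
\nabla^2\psi(y)=\E\,\nabla^2\varphi(y+o)\in\HH,\qquad|\psi(y)-\varphi(y)|\le\ell d\,e^{-2b}r^2.
\]
\end{lemma}

\begin{proof}
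Let $\varphi_1$ be the first-order Taylor polynomial of $\varphi$ at $z$. On the ball of radius $r$ about $z$ we have $|\varphi-\varphi_1|\le\ell r^2/2$ and $\|\nabla(\varphi-\varphi_1)\|\le\ell r$. Take a smooth radial cutoff $\chi$ that equals $1$ within $r/2$ of $z$ and vanishes beyond $3r/4$, with $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Then $\bar\varphi=\varphi_1+\chi(\varphi-\varphi_1)$ has a $C\ell$-Lipschitz gradient on $\R^d$. Put $\psi(y)=\E\,\bar\varphi(y+o)$. The uniform laws on $y+Q$ and $y'+Q$ are at total variation distance at most $\sqrt d\,e^b\|y-y'\|/r$, which gives the Lipschitz bound. The last estimate follows from Taylor's formula and $\E o=0$.
\end{proof}

Define
\[
H_t=\nabla^2\psi(a_t)\in\HH,\qquad B_t=I-\frac\tau T\sum_{i=0}^{t-1}H_i,\qquad Z_t=\tr B_t^{2q},\qquad S_t=\frac{B_t^{2q}}{Z_t},\qquad\iota=\frac{\delta}{b^2\ell}.
\]
The choice \eqref{eq:par} gives
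\begin{equation}\label{eq:small}
\tfrac12I\preceq B_t\preceq\tfrac32I,\qquad d^{1/q}\le\tfrac43,\qquad q\tau^2\omega^2\le\iota\le b^{-2},\qquad q\tau\ell\sqrt d\,e^{-b}\le\iota.
\end{equation}

\begin{lemma}\label{le:sample}
Condition on $a_0,\dots,a_{t-1}$. The output of Algorithm~\ref{alg:sample} satisfies $Z_t^{-1/2}u_q=\zeta+v'+v''$, where
\[
\zeta\sim\mathcal N(0,S_t),\qquad\E[v'\mid\zeta]=0,\qquad\E\|v'\|^2\le C\iota,\qquad\E\|v''\|^2\le C\iota^2.
\]
\end{lemma}

\begin{proof}
Write $B=B_t$, $\bar H=\frac1t\sum_{i<t}H_i$ and $\Sigma_j=\E\,u_ju_j^T$. For a point $y=a_i+o$ drawn as in the algorithm, the symmetric matrix $\Xi=\nabla^2\varphi(y)-\bar H$ has mean zero and norm at most $\omega$.

Condition on the steps before step $j$, and let $\hat u=u_j/\|u_j\|$. With exact gradients, the scaled difference quotient in Step~\ref{st:fd} would almost surely equal $\int_0^1\nabla^2\varphi(a_i+o+sh\hat u)u_j\,ds$. Let $[\,\cdot\,]$ denote reduction into $Q$ modulo the lattice $e^{-b}r\mathbb Z^d$, and put
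\[
\xi_j=\int_0^1\big(\nabla^2\varphi(a_i+[o+sh\hat u])-\bar H\big)u_j\,ds.
\]
For every $s$ the matrix in the integrand has the law of $\Xi$, whatever $u_j$ is. So $\xi_j$ has conditional mean zero. Jensen's inequality gives $\E\,\xi_j\xi_j^T\preceq\E\,\Xi\Sigma_j\Xi$, and hence
\begin{equation}\label{eq:noise}
\|\E\,\xi_j\xi_j^T\|_{(k)}\le\omega^2\|\Sigma_j\|_{(k)}\qquad(1\le k\le\infty).
\end{equation}
For each $s$ the reduction moves the point with probability at most $\sqrt d\,e^{-3b}$. Together with \eqref{eq:acc}, this shows that
\[
u_{j+1}=Bu_j-\frac{\tau t}T(\xi_j+\xi_j'),\qquad
\E\|\xi_j'\|^2\le\ell^2\big(2d^{1/4}e^{-3b/2}+2e^{-2b}\big)^2\,\E\|u_j\|^2\le\ell^2e^{-2b}\tr\Sigma_j.
\]

We follow $\Sigma_j$ in a Schatten norm whose index changes with $j$. Let $\Lambda=\|B\|_{(2q)}\ge\frac12$, so that $Z_t=\Lambda^{2q}$. Let $m_j=\|\Sigma_j\|_{(q/j)}^{1/2}$, with $q/0=\infty$, so that $m_0=1$. H\"older's inequality gives
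\[
\|B\Sigma_jB\|_{(q/(j+1))}\le\Lambda^2m_j^2,\qquad\|\cdot\|_{(q/(j+1))}\le d^{1/q}\|\cdot\|_{(q/j)},\qquad\tr\Sigma_j\le d\,m_j^2.
\]
By duality of Schatten norms, $u\mapsto\|\E\,uu^T\|_{(k)}^{1/2}$ is a supremum of seminorms $(\E\,u^TSu)^{1/2}$ with $S\succeq0$. It therefore satisfies the triangle inequality, and it is at most $(\E\|u\|^2)^{1/2}$. Since $\E\,u_j\xi_j^T=0$, we obtain
\[
m_{j+1}\le\big(\Lambda^2+2\tau^2\omega^2\big)^{1/2}m_j+\tau\ell\sqrt d\,e^{-b}m_j\le\Lambda\Big(1+\frac{6\iota}q\Big)m_j
\]
from \eqref{eq:small} and \eqref{eq:noise}. Thus $m_j\le2\Lambda^j$ for $j\le q$.

Unrolling the recursion gives the stated decomposition, with $\zeta=\Lambda^{-q}B^qu_0$,
\[
v'=-\frac{\tau t}{T\Lambda^{q}}\sum_{j<q}B^{q-1-j}\xi_j,\qquad v''=-\frac{\tau t}{T\Lambda^{q}}\sum_{j<q}B^{q-1-j}\xi_j'.
\]
The terms of $v'$ are martingale differences given $u_0$. By H\"older's inequality again,
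\[
\E\|B^{q-1-j}\xi_j\|^2\le\Lambda^{2(q-1-j)}\|\E\,\xi_j\xi_j^T\|_{(q/(j+1))}\le C\omega^2\Lambda^{2q}.
\]
So $\E[v'\mid\zeta]=0$ and $\E\|v'\|^2\le Cq\tau^2\omega^2\le C\iota$. Finally $\|B\|\le\Lambda$, so $(\E\|v''\|^2)^{1/2}\le Cq\tau\ell\sqrt d\,e^{-b}\le C\iota$.
\end{proof}

Let $\mathcal F_t$ be the history of the search up to and including the computation of $M_t$, and let $\E_t$ denote expectation given $\mathcal F_t$. Put $s_t=r\sqrt{Z_t}/(bM_t)$. We call round $t$ \emph{regular} if $r/(5b)\le s_t\le20r/b$. This event belongs to $\mathcal F_t$.

\begin{lemma}\label{le:test}
Each round is regular with probability at least $1-2e^{-b/4}$. In a regular round, every $\phi\in C^2(\R^d)$ with bounded Hessian satisfies
\begin{equation}\label{eq:test}
\big|\E_t\phi(w_j/s_t)-\E_t\phi(\zeta)\big|\le C\iota\,\big(\|\nabla\phi(0)\|+\sup\|\nabla^2\phi\|\big),\qquad\zeta\sim\mathcal N(0,S_t).
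\end{equation}
\end{lemma}

\begin{proof}
Let $v=\zeta+v'+v''$ be as in Lemma~\ref{le:sample}, so that $\E\|v-\zeta\|^2\le C\iota$. Since $\tr S_t=1$, diagonalizing $S_t$ gives
\[
\E\|\zeta\|^4\le3,\qquad\E\,e^{\|\zeta\|^2/4}\le\sqrt2,\qquad\E\,e^{-50\|\zeta\|^2}\le101^{-1/2}.
\]
The last bound yields $\Pr(\|\zeta\|<1/10)\le0.17$. Hence each of the events $\|v\|<1/20$ and $\|v\|>5$ has probability at most $1/4$. By Hoeffding's inequality, $M_t/\sqrt{Z_t}\in[1/20,5]$ with probability at least $1-2e^{-b/4}$, and then the round is regular.

For \eqref{eq:test}, scale $\phi$ so that the last factor is at most $1$. Then $\|\nabla\phi(x)\|\le1+\|x\|$. Expand $\phi$ at $\zeta$. The term linear in $v'$ has mean zero, so
\[
|\E\phi(v)-\E\phi(\zeta)|\le\E\big[(1+\|\zeta\|)\|v''\|\big]+\tfrac12\E\|v-\zeta\|^2\le C\iota.
\]
Given $\mathcal F_t$, the vector $w_j/s_t$ is distributed as the projection of $v$ onto the ball of radius $\varrho=r/(12s_t)\ge b/240\ge1$. The projection changes $\phi(v)$ by at most
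\[
2\|v\|^2\mathbf 1_{\{\|v\|>\varrho\}}\le8\|\zeta\|^2\mathbf 1_{\{\|\zeta\|>\varrho/2\}}+8\|v-\zeta\|^2.
\]
The mean of the right side is at most $Ce^{-\varrho^2/32}+C\iota\le C\iota$.
\end{proof}

The next lemma links the trial step to the Hessian at the new center. We cannot apply \eqref{eq:test} to the Hessian itself, which may oscillate on scales far below the sampling error. Step~\ref{st:center} avoids this by using a fresh sample at each scale, so that each sample only meets a function that is smooth on its own scale. In a regular round define
\[
Y_t=\frac{\psi(z+w_0)+\psi(z-w_0)-2\psi(z)}{s_t^2}.
\]

\begin{lemma}\label{le:multi}
In a regular round, $\big|\E_tY_t-\E_t\langle S_t,H_t\rangle\big|\le C\delta/b$.
\end{lemma}

\begin{proof}
We work conditionally on $\mathcal F_t$. For $s>0$ and $\zeta\sim\mathcal N(0,S_t)$ let
\[
D_s(y)=\frac2{s^2}\,\E\big[\psi(y+s\zeta)-\psi(y)\big].
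\]
The vector $\sqrt2\,\zeta$ is distributed as a sum of two independent copies of $\zeta$. Therefore
\begin{equation}\label{eq:semigroup}
D_{\sqrt2s}(y)=\tfrac12D_s(y)+\tfrac12\E\,D_s(y+s\zeta).
\end{equation}
For fixed $y$ and $s$, the function $\phi(v)=D_s(y+sv)$ satisfies
\begin{align*}
\|\nabla\phi(v)\|&=\frac2s\big\|\E[\nabla\psi(y+sv+s\zeta)-\nabla\psi(y+sv)]\big\|\le C\ell,\\
\|\nabla^2\phi(v)\|&=2\big\|\E[\nabla^2\psi(y+sv+s\zeta)-\nabla^2\psi(y+sv)]\big\|\le C\ell.
\end{align*}
These bounds do not depend on $y$ or $s$.

Let $s^{(j)}=2^{-j/2}s_t$, $y^{(0)}=z$ and $y^{(j)}=y^{(j-1)}+\varsigma_js^{(j)}w_j/s_t$, so that $y^{(6b)}=a_t$. The variables $\varsigma_j$, $w_j$ and $y^{(j-1)}$ are independent. Hence \eqref{eq:test} and \eqref{eq:semigroup} give
\[
\big|\E\,D_{s^{(j)}}(y^{(j)})-\E\,D_{s^{(j-1)}}(y^{(j-1)})\big|\le C\ell\iota\qquad(1\le j\le6b).
\]
At the coarsest scale, apply \eqref{eq:test} to $\phi(v)=s_t^{-2}[\psi(z+s_tv)+\psi(z-s_tv)-2\psi(z)]$. This gives $|\E Y_t-D_{s_t}(z)|\le C\ell\iota$. At the finest scale, Taylor's formula and Lemma~\ref{le:psi} give
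\[
\big|D_{s^{(6b)}}(a_t)-\langle S_t,H_t\rangle\big|\le\frac{C\ell\sqrt d\,e^b}{r}\,2^{-3b}s_t\,\E\|\zeta\|^3\le\ell\iota.
\]
The errors add up to at most $Cb\ell\iota=C\delta/b$.
\end{proof}

Let $\delta_*=-\max_{H\in\HH}\lambda_{\min}(H)$. Condition \eqref{eq:curv} fails exactly when $\delta_*>\delta$.

\begin{lemma}\label{le:regret}
There are numbers $c_t\in[\frac12,2]$, each determined by $B_t$, such that if $\delta_*>\delta$, then for every outcome of the random draws
\[
\frac1T\sum_{t=1}^Tc_t\langle S_t,H_t\rangle\le-\frac34\delta_*.
\]
\end{lemma}

\begin{proof}
Let $k=2q+1$ and $\Psi(B)=\frac12\|B\|_{(k)}^2$, a convex function. Ball, Carlen and Lieb \cite{BCL} proved that for $k\ge2$ and all matrices $B,E$,
\[
\|B+E\|_{(k)}^2+\|B-E\|_{(k)}^2\le2\|B\|_{(k)}^2+2(k-1)\|E\|_{(k)}^2.
\]
This bounds the second derivative of $\Psi$ along lines, so $\Psi(B+E)\le\Psi(B)+\langle\nabla\Psi(B),E\rangle+q\|E\|_{(k)}^2$. We have $\nabla\Psi(B_t)=c_tS_t$ with $c_t=\|B_t\|_{(k)}^{2-k}\|B_t\|_{(k-1)}^{k-1}$. This number lies between $\|B_t\|_{(k)}$ and $d^{1/k}\|B_t\|_{(k)}$, hence in $[\frac12,2]$ by \eqref{eq:small}.

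Put $E_t=I-\frac\tau T\sum_{i=1}^tH_i$. Then $E_t=B_t-\frac\tau T(H_t-H_0)$ and $E_{t-1}=B_t+\frac\tau TH_0$. Smoothness and convexity give, respectively,
\begin{align*}
\Psi(E_t)&\le\Psi(B_t)-\frac\tau Tc_t\langle S_t,H_t-H_0\rangle+\frac{2q\tau^2\omega^2}{T^2},\\
\Psi(E_{t-1})&\ge\Psi(B_t)+\frac\tau Tc_t\langle S_t,H_0\rangle.
\end{align*}
Subtract and sum over $t$. The average of $H_1,\dots,H_T$ belongs to $\HH$, so $\Psi(E_T)\ge\frac12(1+\tau\delta_*)^2\ge\frac12+\tau\delta_*$. Also $\Psi(E_0)=\frac12d^{2/k}\le\frac12+(\ln d)/q$. Dividing by $\tau$ and using $q\tau=b/\delta$, we find
\[
\frac1T\sum_{t=1}^Tc_t\langle S_t,H_t\rangle\le-\delta_*+\frac{\delta\ln d}b+\frac{2b\rho^2\delta}T\le-\frac34\delta_*.\qedhere
\]
\end{proof}

\begin{proposition}\label{pr:search}
Suppose $\operatorname{diam}\HH_r(z)\le\omega$ and \eqref{eq:curv} fails at $z$. Then, with probability at least $1-e^{-b/C_0}\ge\frac12$, Algorithm~\ref{alg:search} returns a point $z'\in\M$ with $F(z')\le F(z)-\theta$.
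\end{proposition}

\begin{proof}
Let $V_t=c_t(\min\{Y_t,0\}-\langle S_t,H_t\rangle)$ in regular rounds, and $V_t=0$ otherwise. By Lemma~\ref{le:multi}, $\E_tV_t\le C\delta/b\le\delta_*/8$.

Every matrix in $\HH$ has least eigenvalue at least $-\delta_*-\omega\ge-2\rho\delta_*$. In a regular round $\|w_0\|\le bs_t$, so $Y_t\ge-2b^2\rho\delta_*$ by Lemma~\ref{le:psi}. Given $\mathcal F_t$, the number $\langle S_t,H_t\rangle$ ranges over an interval of length at most $\omega\le\rho\delta_*$. Thus $V_t$ ranges over an interval of length at most $8b^2\rho\delta_*$. The Azuma--Hoeffding inequality gives
\[
\Pr\Big(\frac1T\sum_{t=1}^TV_t>\frac{\delta_*}4\Big)\le\exp\Big(-\frac{T}{2048\,b^4\rho^2}\Big)\le e^{-b/2048}.
\]
So, outside an event of probability $e^{-b/2048}+2Te^{-b/4}\le e^{-b/C_0}$, all rounds are regular and $\frac1T\sum_tV_t\le\delta_*/4$. Lemma~\ref{le:regret} then yields $\frac1T\sum_tc_t\min\{Y_t,0\}\le-\delta_*/2$. Hence $Y_t\le-\delta/4$ in some round.

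In that round one of the points $y=z\pm w_0$ satisfies $\psi(y)\le\psi(z)-\delta s_t^2/8\le\psi(z)-2\theta$. By \eqref{eq:acc}, Lemma~\ref{le:psi} and $2G\le\ell r_0$,
\[
F(\tilde\Pi(y))\le\varphi(y)+\ell r_0re^{-6b}\le\varphi(z)-2\theta+2\ell d\,e^{-2b}r^2+\ell r_0re^{-6b}\le F(z)-\theta.\qedhere
\]
\end{proof}

We now state the main results. Let $\Delta=F(x_0)-\min_\M F$. The first schedule needs no tolerances as input.

\begin{theorem}\label{th:acc}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. At each safeguard call draw $j\ge1$ with probability $p_j=63\cdot64^{-j}$, and run the search with $r_j=2^{-j}r_0$, $\delta_j=2^{-j}\ell$, $\omega=2\ell$ and the least $b$ allowed by \eqref{eq:b}. Then the following hold.
\begin{enumerate}
\item The expected number of additional subproblems per call is $O(\log^{11}(2d))$.
\item For all $\epsilon>0$ and $j\ge1$, the expected number of indices $i\ge0$ for which $z_i$ is not $(\epsilon,r_j,\delta_j)$-stationary is at most
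\[
\frac{\Delta}{\beta\mu^2\epsilon^2}+O\Big(2^{9j}(j+\log d)^2\frac{\Delta}{\ell r_0^2}\Big).
\]
\item Almost surely, every accumulation point of $\{z_i\}$ is second-order stationary.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

\begin{proof}
At level $j$ we have $b=O(j+\log d)$, so by \eqref{eq:cost} the search costs $O(32^j(j+\log d)^{11})$. Summing against $p_j$ proves the first claim.

By Lemma~\ref{le:descent}, $F(z_i)$ is nonincreasing and $\sum_i\|\eta_{z_i}\|^2\le\Delta/\beta$. So at most $\Delta/(\beta\mu^2\epsilon^2)$ indices have $\|\eta_{z_i}\|>\mu\epsilon$. Let $\theta_j$ be the value of $\theta$ at level $j$. If \eqref{eq:curv} fails at $z_i$ for $(r_j,\delta_j)$, then Proposition~\ref{pr:search} shows that $F(z_i)-F(z_{i+1})$ has conditional expectation at least $p_j\theta_j/2$ given the past. The total decrease is at most $\Delta$. Hence the expected number of such indices is at most $2\Delta/(p_j\theta_j)$, which proves the second claim.

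In particular, almost surely there are only finitely many such indices for every $j$. Fix an outcome with this property, and let $z_i\to z_*$ along a subsequence. The optimality condition of \eqref{eq:sub} provides $\xi_i\in\partial g(z_i+\eta_{z_i})$ with
\[
\Proj_{z_i}(\nabla f(z_i)+\xi_i)=-\mu^{-1}W_{z_i}\eta_{z_i}\to0.
\]
Since $\partial g$ is locally bounded and has a closed graph, $z_*$ is stationary; this step is the argument of \cite{HW}. For each $j$ and all large $i$ in the subsequence, $\HH_{r_j}(z_i)\subset\HH_{2r_j}(z_*)$. So $\HH_{2r_j}(z_*)$ contains a matrix $H^{(j)}\succeq-\delta_jI$. Any accumulation point of $\{H^{(j)}\}$ is positive semidefinite and belongs to $\partial^2\varphi(z_*)$.
\end{proof}

When the tolerances are prescribed, the search also serves as a stopping test.

\begin{theorem}\label{th:comp}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\epsilon>0$, $r\in(0,r_0]$, $\delta\in(0,\ell]$ and $\gamma\in(0,1)$. Let $\omega\in[\delta,2\ell]$ bound $\operatorname{diam}\HH_r(z)$ whenever $\|\eta_z\|\le\mu\epsilon$; the choice $\omega=2\ell$ is always valid. Let $b$ be the least integer that satisfies \eqref{eq:b} and $(1+\Delta/\theta)e^{-b/C_0}\le\gamma$, so that
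\[
b=O\Big(\log\Big[\frac{d\,\ell\,r_0}{\gamma\,\delta\,r}\Big(2+\frac\Delta{\delta r^2}\Big)\Big]\Big).
\]
Call the search exactly when $\|\eta_{z_i}\|\le\mu\epsilon$, and stop with output $z_i$ if $F(z')>F(z_i)-\theta$. Then Algorithm~\ref{alg:main} stops after at most
\[
\frac{(N+1)\Delta}{\beta\mu^2\epsilon^2}+\Big(1+\frac{400b^2\Delta}{\delta r^2}\Big)\Big(N+1+Cb^{11}\frac{\ell\,\omega^4}{\delta^5}\Big)
\]
subproblems. With probability at least $1-\gamma$ its output is $(\epsilon,r,\delta)$-stationary. The same holds with $\Delta$ replaced by any upper bound.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:descent}, at most $\Delta/(\beta\mu^2\epsilon^2)$ safeguard calls have no search. Every search except the last lowers $F$ by at least $\theta$, so there are at most $1+\Delta/\theta$ searches. Apart from the search, a call and the $N$ iterations after it solve $N+1$ subproblems. Together with \eqref{eq:cost}, this gives the count. The output is wrong only if some search at a point violating \eqref{eq:curv} fails to lower $F$ by $\theta$. Apply Proposition~\ref{pr:search} to each search, conditionally on the past. A union bound shows that this has probability at most $(1+\Delta/\theta)e^{-b/C_0}\le\gamma$.
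\end{proof}

Suppose in addition that $\nabla^2\varphi$ is $L_2$-Lipschitz near the almost stationary points, as is assumed in \cite{DDD}. For small $\delta$ we may then take $\omega=\delta$ and $r=\delta/(2L_2)$. The output satisfies $\nabla^2\varphi(z)\succeq-2\delta I$, and the cost is $\t\ilde O(\epsilon^{-2}+\delta^{-4})$.

\section{Consequences for Saddle Points and Sparse PCA}\label{sec:spca}

We first check that Definition~\ref{def} is a necessary optimality condition.

\begin{proposition}
Every local minimizer $z$ of \eqref{eq:prob} is second-order stationary.
\end{proposition}

\begin{proof}
The point $z$ is stationary, so $\Pi(z)=z$. Suppose $\partial^2\varphi(z)$ contains no positive semidefinite matrix. By compactness, \eqref{eq:curv} fails for some $\delta>0$ and all small $r$. For each such $r$, Proposition~\ref{pr:search} gives a trial point with $F(z')<F(z)$. By Lemma~\ref{le:env} and \eqref{eq:acc} this point lies within $r$ of $z$, a contradiction.
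\end{proof}

The next result recovers the classical second-order conditions. Case (a) covers smooth problems, with $\mathcal S=\M$, and identifiable (active) manifolds in the sense of \cite{DD,DIL}. Case (b) does not require strict complementarity.

\begin{proposition}\label{pr:saddle}
Let $z$ be second-order stationary. Assume one of the following.
\begin{enumerate}
\item[(a)] $\mathcal S\subset\M$ is a $C^2$ submanifold on which $F$ is $C^2$, and $\Pi(y)\in\mathcal S$ for all $y$ near $z$.
\item[(b)] The problem is \eqref{eq:spca}, $V$ is the space of matrices that vanish wherever $z$ does, $\mathcal S=\M\cap V$, and $\T_z\M+V=\R^{n\times p}$. The last condition always holds when $p=1$.
\end{enumerate}
Then the Riemannian Hessian of $F|_{\mathcal S}$ at $z$ is positive semidefinite.
\end{proposition}

\begin{proof}
Fix $\eta\in\T_z\mathcal S$. For $y$ near $z$ and $x=\Pi(y)$ we choose a $C^2$ curve $c_x$ in $\M$ with $c_x(0)=x$ and $F\circ c_x$ of class $C^2$. We require that $c_x'(0)$, $c_x''(0)$ and $(F\circ c_x)''(0)$ depend continuously on $x$, and that $c_z$ lie in $\mathcal S$ with $c_z'(0)=\eta$. In case (a), take parallel lines in a chart of $\mathcal S$. In case (b), the entries outside the support of $z$ define a submersion on $\M$ near $z$, so they extend to a chart of $\M$. Take parallel lines in this chart along which those entries stay constant. The other entries keep their signs, so the $\ell_1$ norm is smooth along these curves.

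By the definition of $\varphi$,
\[
\varphi(y+c_x(s)-x)\le F(c_x(s))+\tfrac\ell2\|x-y\|^2,
\]
with equality at $s=0$. If $\nabla^2\varphi(y)$ exists, comparing second-order terms gives
\[
\langle\nabla^2\varphi(y)c_x'(0),c_x'(0)\rangle+\langle\nabla\varphi(y),c_x''(0)\rangle\le(F\circ c_x)''(0).
\]
As $y\to z$ we have $x\to z$ and $\nabla\varphi(y)\to0$. Hence $\langle H\eta,\eta\rangle\le(F\circ c_z)''(0)$ for every $H\in\partial^2\varphi(z)$, and one such $H$ is positive semidefinite. Since $z$ is a critical point of $F|_{\mathcal S}$, the right side is the value of the Hessian at $(\eta,\eta)$.
\end{proof}

For sparse PCA, write the stationarity condition at $X$ as $-2A^TAX+\lambda\Theta+2X\Omega=0$, with $\Theta\in\partial\|X\|_1$ and $\Omega$ symmetric. The conclusion of case (b) then reads
\[
\|A\eta\|_{\mathrm F}^2\le\tr(\eta\,\Omega\,\eta^T)\qquad\text{for all }\eta\in\T_X\M\cap V.
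\]

For generic problems the condition is also sufficient, whether or not transversality holds. The argument follows the generic theory of \cite{DIL,DD}.

\begin{proposition}
Let $\M$, $f$ and $g$ be semialgebraic, as in \eqref{eq:spca}. Choose $G$ to be valid for all the functions $f-\langle v,\cdot\rangle$ with $\|v\|\le1$. For almost every such $v$, every second-order stationary point of $F_v=F-\langle v,\cdot\rangle$ on $\M$ is a strict local minimizer.
\end{proposition}

\begin{proof}
The map $\nabla\varphi$ is semialgebraic and Lipschitz on $U$. It is therefore $C^1$ outside a relatively closed null set, whose image is null. By Sard's theorem, for almost every $v$ the function $\varphi$ is $C^2$ with nonsingular Hessian near every solution $y\in U$ of $\nabla\varphi(y)=v$. The envelope of $F_v$ is
\[
\varphi_v(y)=\varphi(y+v/\ell)-\langle v,y\rangle-\|v\|^2/(2\ell).
\]
If $z$ is second-order stationary for $F_v$, then $z+v/\ell\in U$ is such a solution, so $\nabla^2\varphi_v(z)\succ0$. Thus $z$ is a strict local minimizer of $\varphi_v$. The claim follows because $\varphi_v\le F_v$ on $\M$, with equality at $z$.
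\end{proof}

\section{Conclusion and future directions}\label{sec:con}

With one randomized step added to its safeguard, AManPG accumulates only at second-order stationary points. Approximate such points are found at a cost that is polynomial in the inverse tolerances and polylogarithmic in the dimension, for given $L$, $G$, $K$ and $\Delta$. The assumptions on the problem are those of the first-order theorem in \cite{HW}.

Several questions remain. We do not know whether the power $\delta^{-6}$ can be lowered. The constants and the powers of $b$ were chosen for a short proof, and the search has not been tested numerically; a practical version would have to choose its parameters adaptively. Finally, second-order stationarity does not imply local minimality in general, and deciding the latter is co-NP-hard already for quadratic programs \cite{MK}. It would be useful to know whether some condition strictly between the two can be reached at a comparable cost.

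\begin{thebibliography}{99}\small
\bibitem{AZL} Z.~Allen-Zhu and Y.~Li. Neon2: Finding local minima via first-order oracles. \emph{NeurIPS}, 2018.
\bibitem{AK} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{BCL} K.~Ball, E.~A. Carlen and E.~H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{CH} S.~Chen and W.~Huang. From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization. arXiv:2607.12877, 2026.
\bibitem{CMSZ} S.~Chen, S.~Ma, A.~M.-C. So and T.~Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. \emph{SIAM J. Optim.} 30, 2020.
\bibitem{CB} C.~Criscitiello and N.~Boumal. Efficiently escaping saddle points on manifolds. \emph{NeurIPS}, 2019.
\bibitem{CHGG} Z.~Cui, T.~Hu, B.~Gao and R.~Gu. Retraction-free nonsmooth optimization on the Stiefel manifold: Subgradient and proximal landing methods. arXiv:2610.30617, 2026.
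\bibitem{CMO} A.~Cutkosky, H.~Mehta and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. \emph{ICML}, 2023.
\bibitem{DDD} D.~Davis, M.~D\'iaz and D.~Drusvyatskiy. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{DD} D.~Davis and D.~Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe and A.~S. Lewis. Generic minimizing behavior in semialgebraic optimization. \emph{SIAM J. Optim.} 26, 2016.
\bibitem{Gol} A.~A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.} 13, 1977.
\bibitem{GS} J.~Guan and A.~M.-C. So. Preprints on Goldstein approximate second-order stationary points of functions with Lipschitz gradients. (Cited from memory; no proof here depends on them.)
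\bibitem{HLQP} H.~He, R.~Liu, Y.~Qian and S.~Pan. An inexact variable metric proximal linearization method for composite optimization on manifolds. arXiv:2508.12003, 2025.
\bibitem{HSN} J.-B. Hiriart-Urruty, J.-J. Strodiot and V.~H. Nguyen. Generalized Hessian matrix and second-order optimality conditions for problems with $C^{1,1}$ data. \emph{Appl. Math. Optim.} 11, 1984.
\bibitem{HNTW} D.~Huang, J.~Niles-Weed, J.~A. Tropp and R.~Ward. Matrix concentration for products. \emph{Found. Comput. Math.} 22, 2022.
\bibitem{HW} W.~Huang and K.~Wei. An extension of fast iterative shrinkage-thresholding to Riemannian optimization for sparse principal component analysis. arXiv:1909.05485, 2019.
\bibitem{HW2} W.~Huang and K.~Wei. Riemannian proximal gradient methods. \emph{Math. Program.} 194, 2022.
\bibitem{JGNKJ} C.~Jin, R.~Ge, P.~Netrapalli, S.~M. Kakade and M.~I. Jordan. How to escape saddle points efficiently. \emph{ICML}, 2017.
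\bibitem{JTU} I.~T. Jolliffe, N.~T. Trendafilov and M.~Uddin. A modified principal component technique based on the LASSO. \emph{J. Comput. Graph. Statist.} 12, 2003.
\bibitem{KST} S.~M. Kakade, S.~Shalev-Shwartz and A.~Tewari. Regularization techniques for learning with matrices. \emph{J. Mach. Learn. Res.} 13, 2012.
\bibitem{MK} K.~G. Murty and S.~N. Kabadi. Some NP-complete problems in quadratic and nonlinear programming. \emph{Math. Program.} 39, 1987.
\bibitem{RS} A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{SAHJV} W.~Si, P.-A. Absil, W.~Huang, R.~Jiang and S.~Vary. A Riemannian proximal Newton method. arXiv:2304.04032, 2023.
\bibitem{SDH} W.~Si, Z.~Deng and W.~Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.
\bibitem{SFF} Y.~Sun, N.~Flammarion and M.~Fazel. Escaping from saddle points on Riemannian manifolds. \emph{NeurIPS}, 2019.
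\bibitem{ZLJSJ} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. \emph{ICML}, 2020.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas~\ref{le:env}, \ref{le:inner} and~\ref{le:descent}}\label{app}

Recall that $2G/\ell\le r_0$, $L/\ell\le10^{-3}$ and $Kr_0=10^{-3}$.

\begin{proof}[Proof of Lemmas~\ref{le:env} and~\ref{le:inner}]
Fix $z\in\M$ and $y$ with $\|y-z\|<r_0$. Let $\Phi(x)=F(x)/\ell+\frac12\|x-y\|^2$, and let $\bar x$ be any minimizer of $\Phi$ on $\M$. By convexity of $g$ and smoothness of $f$,
\[
0\ge\Phi(\bar x)-\Phi(z)\ge-2r_0\|\bar x-z\|+0.499\|\bar x-z\|^2,
\]
so $\|\bar x-z\|\le5r_0$.

Consider one step \eqref{eq:inner} from a point $x\in\M$ with $a=\|x-\bar x\|\le5r_0$. Let $\Phi_x$ be $\Phi$ with $f$ replaced by its linearization at $x$. It is $1$-strongly convex and has a subgradient of norm at most $12r_0$ at $x$. The point $x+\eta$ minimizes it over $x+\T_x\M$, so $\|\eta\|\le12r_0$. Put $x'=x+\Proj_x(\bar x-x)$, so that $\|x'-x\|\le a$ and $\|x'-\bar x\|\le Ka^2$. The points $\bar x$, $x'$, $x+\eta$ and $R_x(\eta)$ lie within $24r_0$ of $y$, where $\Phi$ is $25r_0$-Lipschitz. With $u=\|x+\eta-x'\|$, strong convexity and \eqref{eq:K} give
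\[
\tfrac12u^2\le\Phi_x(x')-\Phi_x(x+\eta)\le\Phi(\bar x)-\Phi(R_x(\eta))+0.026(a^2+\|\eta\|^2)\le0.026(3a^2+2u^2).
\]
The last step uses the minimality of $\bar x$ and $\|\eta\|\le u+a$. Thus $u\le0.42a$, and
\[
\|R_x(\eta)-\bar x\|\le u+K(\|\eta\|^2+a^2)\le a/2.
\]
So the iterates converge to $\bar x$ at the rate claimed in Lemma~\ref{le:inner}. As $\bar x$ was an arbitrary minimizer, it is unique.

Let $v=\ell(y-\bar x)$. Optimality gives $v=\nabla f(\bar x)+\xi+w$ with $\xi\in\partial g(\bar x)$ and $w$ normal to $\M$ at $\bar x$, and then $\|w\|\le7\ell r_0$. By \eqref{eq:K},
\begin{equation}\label{eq:minor}
F(x)\ge F(\bar x)+\langle v,x-\bar x\rangle-\tfrac\ell4\|x-\bar x\|^2\qquad(x\in\M).
\end{equation}
Adding this inequality for two points $y,y'\in U$ gives $\langle y-y',\Pi(y)-\Pi(y')\rangle\ge\frac12\|\Pi(y)-\Pi(y')\|^2$. Hence $\Pi$ is monotone and $2$-Lipschitz. Danskin's theorem gives $\nabla\varphi(y)=\ell(y-\Pi(y))$. Wherever $\mathrm D\Pi$ exists, it is therefore symmetric with eigenvalues in $[0,2]$, so $\|\nabla^2\varphi\|\le\ell$. If $z$ is stationary, the derivation of \eqref{eq:minor} applies with $\bar x=z$ and $v=0$, and shows that $\Pi(z)=z$.
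\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:descent}]
Write $z=z_i$ and $\eta=\eta_{z_i}$. Convexity of $g$ and the optimality condition of \eqref{eq:sub} give
\[
-2G\|\eta\|\le\langle\nabla f(z),\eta\rangle+g(z+\eta)-g(z)\le-\frac\kappa\mu\|\eta\|^2.
\]
In particular $\|\eta\|\le2G\mu/\kappa$. Let $0<\alpha\le\min\{1,(\kappa/\mu-\sigma)/\ell\}$. Then $K\alpha\|\eta\|\le1$, so $\|R_z(\alpha\eta)-z\|\le2\alpha\|\eta\|$. Using \eqref{eq:K} and a subgradient of $g$ at $R_z(\alpha\eta)$, we get
\begin{align*}
f(R_z(\alpha\eta))&\le f(z)+\alpha\langle\nabla f(z),\eta\rangle+(KG+2L)\alpha^2\|\eta\|^2,\\
g(R_z(\alpha\eta))&\le g(z)+\alpha\big(g(z+\eta)-g(z)\big)+KG\alpha^2\|\eta\|^2.
\end{align*}
Adding these gives $F(R_z(\alpha\eta))\le F(z)-\alpha(\kappa/\mu-\ell\alpha)\|\eta\|^2\le F(z)-\sigma\alpha\|\eta\|^2$. So Step~\ref{st:ls} accepts a step size with $\sigma\alpha\ge\beta$. Both claims follow, because Step~\ref{st:new} can only lower $F(\hat z)$ and $F(z_{i+1})\le F(\hat z)$.
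\end{proof}

\end{document}
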